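# Persegrams of Order-Free Compositional Models: conditional independence with and without zeros

Claude

*Autonomous unpublished manuscript*

**Abstract**

A generating sequence is called order-free if all its permutations compose to the same distribution. We ask which conditional independence relations this property forces on finite-valued variables. For strictly positive distributions they are the relations of a lattice model, and they can be read from the persegram in polynomial time. The same reading is valid for distributions with zeros exactly when the persegram contains no *knot*, a configuration defined in the paper. For arbitrary persegrams, with zeros allowed and no bound on the numbers of values, the question is undecidable.

**Keywords:** Conditional independence, Compositional model, Lattice model, Undecidability.

## 1 Introduction

A compositional model is assembled from a sequence of distributions, and the result usually depends on their order. Jiroušek [8] used tables called *persegrams* for two purposes: to recognize that two permutations of a sequence give the same model, and to read the conditional independence relations guaranteed by one permutation. We ask a question that joins the two. Suppose that, for some particular distributions, *every* permutation gives the same model. What can then be read from the persegram?

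The earlier work on reordering known to us has different aims. Malvestuto [14], extending a result of Jiroušek, characterized the set systems for which all compositions with a fixed first member agree for all inputs. Jiroušek's perfect sequences [7] are those whose members are marginals of the result, a weaker requirement than ours.

Each permutation imposes the independences of one Bayesian network, so our question concerns up to $n!$ networks at once. Implication of conditional independence is undecidable in general [9, 12], and Li [13] showed that it remains so for two freely chosen networks. These results do not answer our question, because we cannot choose the premises one by one. A single family of sets determines them all, and every set added to it interacts with every union of the others.

The answer has three parts.

- The strictly positive order-free distributions are exactly the strictly positive members of a *lattice conditional independence model* of Andersson and Perlman [3] (Theorem 2). This gives a sound and complete polynomial criterion for them (Theorem 3).
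- Positivity can be dropped from these statements if and only if the persegram has no knot (Theorem 2 and the Corollary).
- For general persegrams, no algorithm decides whether a relation given by the criterion survives the admission of zeros (Theorem 4).

## 2 Order-free compositional models

We consider variables $X_v$, $v\in N$, where the index set $N$ and all the value sets $\mathbf X_v$ are finite. For $K\subseteq N$, the projection of a vector $x$ to $\mathbf X_K=\prod_{v\in K}\mathbf X_v$ is written $x^{\downarrow K}$, and the marginal of a distribution $\kappa$ is written $\kappa^{\downarrow K}$. The composition [7] of $\pi_1(K_1)$ and $\pi_2(K_2)$ is

$$\pi_1\triangleright\pi_2=\pi_1\cdot\frac{\pi_2}{\pi_2^{\downarrow K_1\cap K_2}}\qquad(0/0=0).$$

It is defined when $\pi_2^{\downarrow K_1\cap K_2}$ dominates $\pi_1^{\downarrow K_1\cap K_2}$, and it then has $\pi_1$ as a marginal. Repeated compositions are evaluated from the left.

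For $U,V\subseteq N$ we abbreviate

$$U\bowtie V\quad\text{for}\quad X_{U\setminus V}\perp\!\!\!\perp X_{V\setminus U}\,|\,X_{U\cap V}\ [\kappa].$$

This holds trivially when one set contains the other. Let $h(U)$ be the Shannon entropy of $\kappa^{\downarrow U}$ in bits, and let $h(U|V)=h(U\cup V)-h(V)$. Each of the following is equivalent to $U\bowtie V$:

- $\kappa^{\downarrow U\cup V}=\kappa^{\downarrow U}\triangleright\kappa^{\downarrow V}$;
- $\kappa^{\downarrow U\cup V}$ is a function of $x^{\downarrow U}$ times a function of $x^{\downarrow V}$;
- $h(U)+h(V)=h(U\cup V)+h(U\cap V)$.

We use these facts and the semigraphoid rules (see [10]) freely.

**Definition 1** A *scheme* is a system of nonempty sets $K_1,\dots,K_n$ with union $N$. We call these sets its *columns*. A distribution $\kappa(N)$ is *order-free* for the scheme if there are distributions $\pi_1(K_1),\dots,\pi_n(K_n)$ such that, for every permutation $i_1,\dots,i_n$, the composition $\pi_{i_1}\triangleright\dots\triangleright\pi_{i_n}$ is defined and equals $\kappa$.

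A scheme does not fix the value sets. Statements about all its order-free distributions refer to all finite value sets.

**Theorem 1** *The following conditions are equivalent.*

*(a) $\kappa$ is order-free.*

*(b) $U\bowtie V$ for any two unions of columns $U,V$.*

*(c) $U\bowtie K_i$ for every union of columns $U$ and every $i$.*

**Proof** Assume (a). Every initial segment of every permutation composes to a marginal of $\kappa$. List first the columns forming $U$ and then the remaining columns forming $V$. This expresses $\kappa^{\downarrow U\cup V}$ as $\kappa^{\downarrow U}$ times factors depending only on $x^{\downarrow V}$, which gives (b). Condition (c) is a special case of (b).

Assume (c) and put $\pi_i=\kappa^{\downarrow K_i}$. By induction on its length, every initial segment of every permutation composes to the marginal of $\kappa$ on the union of its columns. This gives (a). □

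## 3 Persegrams without order

The persegram [8] has a row for each variable and a column for each distribution, with a marker at position $(v,i)$ when $v\in K_i$. The distinction between the first marker of a row and the later ones depends on the order of the columns, so we ignore it.

**Definition 2** The *hull* of $v\in N$ is

$$A_v=\bigcap\{K_i: v\in K_i\}.$$

Thus $u\in A_v$ when row $u$ is marked wherever row $v$ is. A set $U\subseteq N$ is *closed* if $A_v\subseteq U$ for all $v\in U$. We call $\kappa$ a *lattice distribution* if $U\bowtie V$ for all closed $U,V$.

The closed sets are $\emptyset$ and the sets obtained from the columns by unions and intersections. Lattice distributions therefore form a discrete lattice conditional independence model in the sense of [3].

**Definition 3** A nonempty set $S\subseteq N$ is a *knot* if

1. any two columns that meet $S$ have a common index in $S$;
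2. no index of $S$ lies in all the columns that meet $S$.

**Remark** A persegram with a knot contains three rows and three columns that form the pattern of Figure 1(b). Indeed, take a minimal family of columns that meet $S$ and have no common index in $S$. It has at least three members. For each of three members, choose an index of $S$ lying in all the other members of the family.

| (a) | $\pi_1$ | $\pi_2$ | $\pi_3$ | $\pi_4$ |
|---|:-:|:-:|:-:|:-:|
| $X_1$ | • | | | • |
| $X_2$ | • | • | | |
| $X_3$ | | • | • | |
| $X_4$ | | | • | • |
| $X_5$ | • | | | |

| (b) | $\pi_1$ | $\pi_2$ | $\pi_3$ |
|---|:-:|:-:|:-:|
| $X_1$ | • | | • |
| $X_2$ | • | • | |
| $X_3$ | | • | • |

Figure 1: Persegrams (a) without a knot, (b) with the knot $\{1,2,3\}$

**Theorem 2** *Consider any scheme.*

*(a) Every lattice distribution is order-free.*

*(b) Every strictly positive order-free distribution is a lattice distribution.*

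*(c) All order-free distributions are lattice distributions if and only if the scheme has no knot.*

**Proof** Part (a) follows from Theorem 1, since unions of columns are closed.

Let $\kappa$ be order-free. Write $[v]$ for the class of indices that lie in exactly the same columns as $v$, and $W_v$ for the union of the columns not containing $v$. Then $W_v=\{u: v\notin A_u\}$ is the largest closed set avoiding $v$, and $A_v\cap W_v=A_v\setminus[v]$. For a closed set $U$ put

$$f(U)=h(U)-\sum_{[v]\subseteq U}h([v]\,|\,W_v),$$

where the sum runs over classes. For closed $U$ and $V$,

$$U\bowtie V\iff f(U)+f(V)=f(U\cup V)+f(U\cap V).\tag{1}$$

If $v\notin U$ and both $U$ and $U\cup[v]$ are closed, then $A_v\setminus[v]\subseteq U\subseteq W_v$, and

$$f(U\cup[v])-f(U)=h([v]\,|\,U)-h([v]\,|\,W_v)\ge0.\tag{2}$$

Any closed superset of $U$ is reached by such steps, adding classes in the order of increasing $|A_v|$. So $f$ is nondecreasing, and $f(\emptyset)=0$. By (1), $\kappa$ is a lattice distribution as soon as $f(N)=0$.

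Suppose that $\kappa$ is strictly positive. The conditional distribution of $X_{[v]}$ given $X_{W_v}$ is then defined on all of $\mathbf X_{W_v}$. For each column $K_i\ni v$ we have $W_v\bowtie K_i$, so this conditional distribution is unaffected by changing a coordinate outside $K_i$. Hence it is unaffected by changing any coordinate outside $A_v$. Therefore $h([v]\,|\,W_v)=h([v]\,|\,A_v\setminus[v])$, and all the differences (2) vanish. This proves (b).

Now suppose that $\kappa$ is order-free but not a lattice distribution, so that $f(N)>0$. Choose a maximal union of columns $U$, possibly empty, with $f(U)<f(N)$. Call a column *outer* if it is not contained in $U$. For outer columns $K,K'$, possibly equal, Theorem 1, (1) and the maximality of $U$ give

$$f(U\cup(K\cap K'))=f(U\cup K)+f(U\cup K')-f(U\cup K\cup K')=f(N).\tag{3}$$

Let $Z$ consist of the indices outside $U$ that lie in all outer columns. The set $U\cup Z$ is closed. If $v\in Z$, the columns containing $v$ are exactly the outer ones, so $Z=[v]$ and $W_v=U$. Thus, whether or not $Z$ is empty, (2) gives

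$$f(U\cup Z)=f(U)<f(N).$$

Comparing this with (3), we see that $K\cap K'$ meets $S=N\setminus(U\cup Z)$. The columns meeting $S$ are therefore exactly the outer ones, and any two of them share an index of $S$. By the definition of $Z$, no index of $S$ lies in all of them. So $S$ is a knot.

Conversely, let $S$ be a knot. Let all $X_v$ with $v\in S$ be equal to one uniform bit, and let the other variables be constant. Then $U\bowtie V$ fails exactly when $U$ and $V$ meet $S$ and $U\cap V$ does not. By condition 1 this never happens for unions of columns, so the distribution is order-free. If it never happened for closed sets, the intersection of all the columns meeting $S$ would meet $S$, contrary to condition 2. □

The next notion takes over the role of the $L$-active trails of [8].

**Definition 4** Let $L\subseteq N$. A sequence $v_0,\dots,v_t$ with $t\ge1$ is an *$L$-active chain* from $v_0$ to $v_t$ if

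1. $v_0,v_t\notin L$ and $v_1,\dots,v_{t-1}\in L$;
2. $A_{v_{s-1}}\cap A_{v_s}\not\subseteq L$ for $s=1,\dots,t$.

The existence of such a chain is a reachability question in a graph on $N$, so it is decided in polynomial time.

**Theorem 3** *For disjoint $I,J,L\subseteq N$ with $I\ne\emptyset\ne J$, the following conditions are equivalent.*

*(a) No $L$-active chain leads from $I$ to $J$.*

*(b) $X_I\perp\!\!\!\perp X_J|X_L$ under every lattice distribution.*

*(c) $X_I\perp\!\!\!\perp X_J|X_L$ under every strictly positive order-free distribution.*

*(d) $X_I\perp\!\!\!\perp X_J|X_L$ under every strictly positive order-free distribution of binary variables.*

Lattice models are known to be the models of transitive acyclic digraphs [1, 2], and (a) is the moralization criterion [11] for such a graph. The new ingredient here is Theorem 2. We include a short direct proof.

**Proof** Assume (a). Call $v,v'$ *linked* if $A_v\cap A_{v'}\not\subseteq L$. Let $I'$ consist of $I$ and the elements of $L$ reachable from $I$ by links within $I\cup L$. Put $J'=J\cup(L\setminus I')$. The closed sets $U=\bigcup_{v\in I'}A_v$ and $V=\bigcup_{v\in J'}A_v$ satisfy

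$$U\cap V\subseteq L\subseteq U\cup V,\qquad I\subseteq U\setminus V,\qquad J\subseteq V\setminus U.$$

So $U\bowtie V$ gives (b) by weak union and decomposition. Theorem 2 shows that (b) implies (c), and (c) implies (d).

Suppose that (a) fails. Take a shortest chain $v_0,\dots,v_t$ from $I$ to $J$, and choose $u_s\in(A_{v_{s-1}}\cap A_{v_s})\setminus L$. By minimality, the $v_s$ are distinct and the $u_s$ are distinct. The only possible coincidences between the two lists are $u_1=v_0$ and $u_t=v_t$.

Take independent bits $\eta_v$, uniform for $v\in\{u_1,\dots,u_t\}$ and equal to 1 with probability $1/4$ otherwise. For each $v_s$ that is not among $u_1,\dots,u_t$, put

$$X_{v_s}=\eta_{v_s}+\eta_{u_s}+\eta_{u_{s+1}}\pmod 2,$$

omitting the terms with $u_0$ and $u_{t+1}$. For all other $v$ put $X_v=\eta_v$. For closed $U$, the vectors $X_U$ and $\eta_U$ determine each other. We thus have a strictly positive lattice distribution, and it is order-free.

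Flipping all the $\eta_{u_s}$ preserves $X_L$ and flips $X_{v_0}$, so $X_{v_0}$ is uniform given $X_L$. If $X_I\perp\!\!\!\perp X_J|X_L$ held, the sum $X_{v_0}+\dots+X_{v_t}$ would be uniform modulo 2. But all the $\eta_{u_s}$ cancel in this sum, so it is 0 with probability greater than $1/2$. Hence (d) fails. □

**Corollary** *If a scheme has no knot, the relations valid for all its order-free distributions are exactly those satisfying Theorem 3(a). If it has a knot, some relation satisfying Theorem 3(a) fails for an order-free distribution.*

**Proof** By Theorem 3, the relations satisfying (a) are those valid for all lattice distributions. They include the relations that define lattice distributions. Apply Theorem 2(a) and (c). □

**Example 1** In Figure 1(a) we have $A_5=\{1,2,5\}$, and all other hulls are singletons. There is no knot. The order-free distributions, with or without zeros, are therefore those of the form

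$$\kappa(x_1)\,\kappa(x_2)\,\kappa(x_3)\,\kappa(x_4)\,\kappa(x_5|x_1,x_2).$$

The chain $1,5,2$ is $\{5\}$-active, so $X_1$ and $X_2$ may be dependent given $X_5$. The relation $X_3\perp\!\!\!\perp X_{\{2,4\}}$ is forced, although no single permutation guarantees it: the first column containing 3 always allows $X_3$ to depend on $X_2$ or on $X_4$.

**Example 2** In Figure 1(b) all hulls are singletons. A strictly positive order-free distribution makes the three variables mutually independent. With zeros one may also have $X_1=X_2=X_3$.

**Example 3** Zeros permit more than copies of a shared variable. Let $N$ be the six edges of the complete graph on four vertices, and let each column consist of the three edges at one vertex. Again all hulls are singletons. Let $\kappa$ be uniform on the eight subgraphs with all degrees even.

One variable has entropy 1, and any two have entropy 2. A column has entropy 2, and a union of two or more columns has entropy 3. The nontrivial cases of Theorem 1(c) read $2+2=3+1$ and $3+2=3+2$. So $\kappa$ is order-free. Its variables are pairwise independent, but they satisfy parity constraints.

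Our main result shows that linear constraints of this kind can encode an arbitrary finitely presented group.

**Theorem 4** *There is no algorithm that, given a scheme, distinct indices $u,v$ and a set $L\subseteq N\setminus\{u,v\}$, decides whether*

$$X_u\perp\!\!\!\perp X_v\,|\,X_L\ [\kappa]$$

*for all order-free distributions $\kappa$, with arbitrary finite value sets and with zeros allowed. This remains true for inputs in which no $L$-active chain leads from $u$ to $v$.*

The proof is in the Appendix.

**Remark** For fixed value sets, the existence of a counterexample is a first-order statement about real numbers, and is decidable by Tarski's theorem. The inputs with a negative answer are thus recursively enumerable. By Theorem 4, those with a positive answer are not. So no calculus with mechanically checkable proofs derives exactly the relations forced by order-freeness.

## 4 Conclusions

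For strictly positive distributions, independence of the order of composition characterizes the lattice models, and $L$-active chains describe their independence relations. Knots mark exactly the persegrams for which zeros change this answer. Over all persegrams, the answer with zeros cannot be computed.

The schemes used for Theorem 4 have very large columns. We leave open whether the problem is decidable when the dimension of the composed distributions is bounded.

## Appendix: Proof of Theorem 4

We use Slobodskoi's theorem [15], in the form stated in [4, Theorem 2.1]: *there is a finitely presented group $\Gamma$ for which no algorithm decides whether a given word has trivial image in every finite quotient of $\Gamma$.*

Reductions from word problems also underlie [6, 9, 12]. Our encoding of products by triangles follows the Dowling geometries [5] as used in [9], and the reasoning with supports is the chase of database theory. What has to be added is a way of imposing chosen premises without harm from all the other premises of an order-free model. Lemma 2 reduces this to a condition on linear codes, and the moves of Step A are designed to meet that condition.

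A *pattern* consists of a finite set $N$, a family $\mathcal S$ of nonempty proper subsets of $N$, and a list of *required pairs* $\{D,D'\}\subseteq\mathcal S$. We always assume that $|N|\geq2$, that $\mathcal S$ contains all singletons, and that $\{E,\{v\}\}$ is required whenever $E\in\mathcal S$ and $v\notin E$.

A distribution *obeys* the pattern if $(N\setminus D)\bowtie(N\setminus D')$ for every required pair. Written out, this says

$$X_{D\setminus D'}\perp\!\!\!\perp X_{D'\setminus D}\,|\,X_{N\setminus(D\cup D')}.\tag{4}$$

A *code* is a subspace $R\subseteq\mathbf X_N$, where the $\mathbf X_v$ are finite-dimensional vector spaces over one finite field. Let $R_D$ be the set of vectors of $R$ that vanish outside $D$. The code is *clean* if, for every required pair $\{D,D'\}$,

$$R_{D\cup D'}=R_D+R_{D'},\tag{5}$$

$$R_{E\cup(D\cap D')}=R_E\quad\text{for all }E\in\mathcal S.\tag{6}$$

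**Lemma 1** *For any $D,D'\subseteq N$, the uniform distribution on a code $R$ satisfies (4) if and only if (5) holds.*

**Proof** We have $h(N\setminus D)=\log|R|-\log|R_D|$. So (4) means $|R_{D\cup D'}|=|R_D|\,|R_{D'}|/|R_{D\cap D'}|$. The right side is the size of the subspace $R_D+R_{D'}$ of $R_{D\cup D'}$. □

**Lemma 2** *From a pattern one can compute a scheme on a larger set $N^+=N\cup Y$, where $Y\cap N=\emptyset$, with the following properties.*

*(a) If $\kappa$ is order-free, then the conditional distribution of $X_N$ given any value of $X_Y$ of positive probability obeys the pattern.*

*(b) For every clean code $R$ there is an order-free $\kappa$ for which one of these conditional distributions is uniform on $R$.*

**Proof** Let $Y$ contain one index $j_{\mathcal B}$ for each nonempty $\mathcal B\subseteq\mathcal S$ that contains no required pair. For $E\in\mathcal S$ put

$$E^+=E\cup\{j_{\mathcal B}:E\in\mathcal B\},\qquad K_E=N^+\setminus E^+.$$

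For a required pair we have $D^+\cap D'^+=D\cap D'$. Applied to two singletons, this shows that the nonempty sets $K_E$ cover $N^+$. They are the columns of our scheme.

(a) For a required pair, Theorem 1 gives $K_D\bowtie K_{D'}$, and $Y\subseteq K_D\cup K_{D'}$. By weak union we may move all of $Y$ into the condition. The result is (4) conditioned on $X_Y$.

(b) For $v\in N$ let $\lambda_v:\mathbf X_v\to\mathbf X_N/R$ be the natural map. For $T\subseteq N$ put $G(T)=\sum_{v\in T}\lambda_v(\mathbf X_v)$. For $j=j_{\mathcal B}$ define

$$\mathbf X_j=\bigcap_{E\in\mathcal B}G(E),$$

and let $\lambda_j$ be the inclusion. The formula for $G(T)$ now makes sense for all $T\subseteq N^+$. Let $\lambda(x)=\sum_{v\in N^+}\lambda_v(x_v)$, and let $\kappa$ be uniform on $R^+=\ker\lambda$. Given $X_Y=0$, the vector $X_N$ is uniform on $R$.

The complements of the nonempty unions of columns are the sets $D_{\mathcal A}=\bigcap_{E\in\mathcal A}E^+$ with $\emptyset\neq\mathcal A\subseteq\mathcal S$. We claim that

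$$G(D_{\mathcal A})=\bigcap_{E\in\mathcal A}G(E).\tag{7}$$

The inclusion $\subseteq$ holds because $G(E^+)=G(E)$. If $\mathcal A$ contains no required pair, the opposite inclusion follows from $j_{\mathcal A}\in D_{\mathcal A}$.

Otherwise let $\{D,D'\}\subseteq\mathcal A$ be required, and let $\xi$ belong to the right side of (7). For each $E\in\mathcal A$ choose $x^E\in\mathbf X_N$ that vanishes outside $E$ and represents $\xi$. By (5), $x^D-x^{D'}=r+r'$ with $r\in R_D$ and $r'\in R_{D'}$. The vector $y=x^D-r=x^{D'}+r'$ represents $\xi$ and vanishes outside $D\cap D'$. For every $E\in\mathcal A$, (6) gives $y-x^E\in R_E$, so $y$ vanishes outside $E$. Hence $\xi\in G(D_{\mathcal A})$, which proves (7).

Since $D_{\mathcal A}\cap D_{\mathcal A'}=D_{\mathcal A\cup\mathcal A'}$, it follows that

$$G(D_{\mathcal A})\cap G(D_{\mathcal A'})=G(D_{\mathcal A}\cap D_{\mathcal A'}).$$

Write a vector of $R^+$ that vanishes outside $D_{\mathcal A}\cup D_{\mathcal A'}$ as $x-x'$, with $x$ vanishing outside $D_{\mathcal A}$ and $x'$ outside $D_{\mathcal A'}$. Then $\lambda(x)=\lambda(x')=\lambda(y)$ for some $y$ vanishing outside $D_{\mathcal A}\cap D_{\mathcal A'}$. The decomposition $(x-y)+(y-x')$ proves (5) for $R^+$ and the sets $D_{\mathcal A},D_{\mathcal A'}$. By Lemma 1 and Theorem 1, $\kappa$ is order-free. □

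For $x,y\in\mathbf X_N$ put $\Delta(x,y)=\{v:x_v\ne y_v\}$. We say that a set $\Omega\subseteq\mathbf X_N$ *splits along* $\{D,D'\}$ if, whenever $x,y\in\Omega$ and $\Delta(x,y)\subseteq D\cup D'$, there is $z\in\Omega$ with

$$\Delta(x,z)\subseteq D,\qquad\Delta(z,y)\subseteq D'.$$

Exchanging $x$ and $y$ shows that this notion is symmetric in $D$ and $D'$.

**Lemma 3** *Let a distribution obey a pattern, and let $\Omega$ be the set of its points of positive probability. There is a map $x\mapsto\bar x$ of $\Omega$ onto a subset $\bar\Omega\subseteq\Omega$ with the following properties.*

*(a) $\bar\Omega$ splits along every required pair.*

*(b) No two points of $\bar\Omega$ differ in exactly one coordinate.*

*(c) If $\{D,D'\}$ is required and $\Delta(x,y)\subseteq D\cup D'$, then $\Delta(\bar x,\bar y)\subseteq D\cup D'$.*

*(d) Let $C\subseteq N$. If $\bar x=\bar y$ for all $x,y\in\Omega$ with $\Delta(x,y)\subseteq C$, then the variables $X_v$, $v\in C$, are mutually independent given $X_{N\setminus C}$.*

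*If the distribution is strictly positive, $\bar\Omega$ is a single point.*

**Proof** First, $\Omega$ splits along every required pair. Indeed, if $\Delta(x,y)\subseteq D\cup D'$, then $x^{\downarrow N\setminus D}$ and $y^{\downarrow N\setminus D'}$ agree on their common indices. By (4) their combination has positive probability, so it extends to a point $z\in\Omega$.

For $x\in\Omega$ let $B_v(x)$ be the set of values that can replace $x_v$ without leaving $\Omega$. For $x,y\in\Omega$ we claim that

$$\Delta(x,y)\subseteq E\in\mathcal S,\ \ v\notin E\quad\Longrightarrow\quad B_v(x)=B_v(y).\tag{8}$$

Let $x'\in\Omega$ differ from $x$ at most at $v$. Splitting $x',y$ along $\{E,\{v\}\}$ gives $z\in\Omega$ that has $z_v=x'_v$ and agrees with $y$ elsewhere. This proves one inclusion in (8), and the other is symmetric.

Taking singletons for $E$, we see that changing one coordinate within $\Omega$ changes none of the sets $B_v$. Hence the box $B(x)=\prod_vB_v(x)$ lies in $\Omega$, and $B(y)=B(x)$ for all $y\in B(x)$. Order each $\mathbf X_v$ linearly, and let $\bar x$ be the coordinatewise least point of $B(x)$. The map fixes the points of $\bar\Omega$. Part (b) and the last assertion follow at once.

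By (8), $\Delta(x,y)\subseteq E\in\mathcal S$ implies $\Delta(\bar x,\bar y)\subseteq E$. So if $z$ splits $x,y$ along a required pair, then $\bar z$ splits $\bar x,\bar y$ along it. This proves (a) and (c).

Under the hypothesis of (d), every $y\in\Omega$ that agrees with $x$ outside $C$ lies in $B(x)$. The conditional distribution of $X_C$ given $x^{\downarrow N\setminus C}$ is therefore concentrated on $\prod_{v\in C}B_v(x)$ and is strictly positive there. By (4) for pairs of singletons, any two of its variables are independent given the others. A strictly positive distribution with this property is a product, by the Hammersley–Clifford theorem [10] for the graph without edges. □

A *diagram* consists of a finite set $\Sigma$, two distinct elements $e,\omega\in\Sigma$, and a set $\Theta$ of triples $(g_{12},g_{23},g_{13})\in\Sigma^3$ that contains $(g,e,g)$ and $(e,g,g)$ for all $g\in\Sigma$. A *realization* is a map $\rho$ from $\Sigma$ to a group such that

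$$\rho(g_{12})\rho(g_{23})=\rho(g_{13})$$

for every triple in $\Theta$. Necessarily $\rho(e)=1$. From here on, products of maps are read from left to right.

**Lemma 4** *From a word $w$ in the generators of $\Gamma$ and their inverses one can compute a diagram with the following properties.*

*(a) If $w$ is trivial in every finite quotient of $\Gamma$, then $\rho(\omega)=1$ for every realization in a finite group.*

*(b) Otherwise there is a realization by automorphisms of a nonzero finite vector space $\mathbf M$ in which $\rho(\omega)$ is multiplication by a scalar $\zeta\ne1$.*

**Proof** Add a new generator $t$, and let $\omega$ be the word $wtw^{-1}t^{-1}$. Count the words $aa^{-1}$, for all generators $a$ including $t$, among the relators. Let $\Sigma$ consist of the empty word $e$, all generators and their formal inverses, and all prefixes of $\omega$ and of the relators. Let $\Theta$ consist of the triples in $\Sigma^3$ whose third word is the concatenation of the first two, together with $(r,e,e)$ for each relator $r$. Realizations then correspond to homomorphisms from the free product $\Gamma*\langle t\rangle$. This gives (a).

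For (b), let $w$ have order $\ell\ge2$ in a finite quotient $\Phi$. Choose a finite field with an element $\zeta$ of multiplicative order $\ell$. Let $\mathbf M$ be the vector space with basis $\Phi$, on which $\Gamma$ acts by right multiplication. Choose a representative $b$ of each coset $b\langle w\rangle$, and let $t$ multiply the basis vector $bw^j$ by $\zeta^j$. As linear maps, $wt=\zeta\,tw$. So $\omega$ acts as $\zeta$. □

**Proof of Theorem 4.** Fix a word $w$ and its diagram. The proof has four steps:

**A** we construct a pattern and a target relation;

**B** in case (a) of Lemma 4, we show that every distribution obeying the pattern satisfies the target;

**C** in case (b), we construct a clean code that violates the target;

**D** we pass from the pattern to a scheme.

**Step A.** An *edge* is a symbol $(ij,g)$ with $ij\in\{12,23,13\}$ and $g\in\Sigma$. A *triangle* is an element $(g_{12},g_{23},g_{13})$ of $\Theta$, and its *sides* are the three edges $(ij,g_{ij})$. Edges and triangles are called *cells*.

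A *move* is an ordered pair $\gamma=(c,d)$ consisting of a triangle and one of its sides, in either order. We say that it *ends* in $d$. Every cell is the end of some move. Let $\mathcal M$ be the set of moves.

The set $N$ consists of

- three *blocks* $T_i=\{i\}\times\{0,1\}^{\mathcal M}$, for $i=1,2,3$;
- a two-element set $P_c=\{p_c,k_c\}$ for each cell $c$;
- one index $q_\gamma$ for each move $\gamma$.

For an edge $c=(ij,g)$ put $C_c=P_c\cup T_i\cup T_j$. For a triangle $c$ put $C_c=P_c\cup T_1\cup T_2\cup T_3$.

For a move $\gamma=(c,d)$, the set $Z_\gamma=C_c\cap C_d$ is a union of two blocks. We cut it into halves

$$Z^a_\gamma=\{(i,\varepsilon)\in Z_\gamma:\varepsilon_\gamma=a\},\qquad a=0,1.$$

Let $Q_\gamma$ consist of $p_d$, $q_\gamma$ and, if $d$ is a triangle, the block outside $Z_\gamma$. Define

$$\begin{aligned}
D^1_\gamma&=Z^1_\gamma\cup Q_\gamma, & D^2_\gamma&=D^3_\gamma\cup D^4_\gamma,\\
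D^3_\gamma&=(C_c\cup C_d)\setminus Z_\gamma, & D^4_\gamma&=Z^0_\gamma\cup\{k_d,q_\gamma\}.
\end{aligned}$$

These sets satisfy

$$\begin{aligned}
D^1_\gamma\cap D^2_\gamma&=Q_\gamma, & D^1_\gamma\cup D^2_\gamma&=C_c\cup C_d\cup\{q_\gamma\},\\
D^3_\gamma\cap D^4_\gamma&=\{k_d\}, & D^1_\gamma\cup D^4_\gamma&=C_d\cup\{q_\gamma\}.
\end{aligned}\tag{9}$$

The family $\mathcal S$ consists of all the sets $D^1_\gamma,\dots,D^4_\gamma$, all the sets $P_c$, all nonempty subsets of each block, and all singletons. With $c_0=(12,e)$ and $c_1=(12,\omega)$, the required pairs are:

1. $\{D^1_\gamma,D^2_\gamma\}$ and $\{D^3_\gamma,D^4_\gamma\}$ for every move $\gamma$;
2. $\{E,\{v\}\}$ for $E\in\mathcal S$ and $v\notin E$;
3. $\{T_1,T_2\}$, and $\{T_i,P_c\}$ for all $i$ and $c$;
4. $\{P_{c_0},P_{c_1}\}$.

Let $\tau$ be the triangle $(e,e,e)$. The target relation is

$$X_{p_\tau}\perp\!\!\!\perp X_{k_\tau}\,|\,X_{N\setminus C_\tau}.\tag{10}$$

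**Step B.** Assume case (a) of Lemma 4. Consider any distribution that obeys the pattern, and take $\Omega$ and $\bar\Omega$ from Lemma 3.

Call $T\subseteq N$ *rigid* if no two distinct points $x,y\in\bar\Omega$ have $\Delta(x,y)\subseteq T$. Singletons are rigid by Lemma 3(b). By Lemma 3(a), the union of a required pair of rigid sets is rigid. The pairs of type 2 show, one index at a time, that the blocks and the sets $P_c$ are rigid. The pairs of types 3 and 4 then show that

$$T_1\cup T_2,\qquad T_i\cup P_c,\qquad P_{c_0}\cup P_{c_1}\qquad\text{are rigid.}\tag{11}$$

Fix $o\in\bar\Omega$, and for each cell $c$ put

$$\Omega_c=\{y\in\bar\Omega:\Delta(o,y)\subseteq C_c\}.$$

Let $\gamma=(c,d)$ be a move and let $y\in\Omega_c$. Split $o,y$ along $\{D^1_\gamma,D^2_\gamma\}$, obtaining $z$. Then split $z,y$ along $\{D^4_\gamma,D^3_\gamma\}$, obtaining $y'$. Thus $z,y'\in\bar\Omega$ and

$$\Delta(o,z)\subseteq D^1_\gamma,\qquad\Delta(z,y')\subseteq D^4_\gamma,\qquad\Delta(y',y)\subseteq D^3_\gamma.$$

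By (9), $\Delta(o,y')\subseteq C_d\cup\{q_\gamma\}$. The last inclusion shows that $y'$ agrees with $y$ on $Z_\gamma$, and also at $q_\gamma$, where $y$ agrees with $o$. So $y'\in\Omega_d$. Since $(d,c)$ is also a move,

$$\Omega_c\text{ and }\Omega_d\text{ have the same projection to }Z_\gamma.\tag{12}$$

It follows that the projection $\mathbf V_i$ of $\Omega_c$ to $T_i$ is the same for all cells $c$ with $T_i\subseteq C_c$. Indeed, every triangle has a side whose set contains $T_i$, so it suffices to compare edges. Write $\sim$ between two sides of one triangle. The triangles $(g,e,g)$ and $(e,g,g)$ give, for every $g$,

$$\begin{aligned}
i=1:&\quad(12,g)\sim(13,g)\sim(12,e);\\
i=2:&\quad(12,g)\sim(23,e)\sim(12,e)\sim(23,g);\\
i=3:&\quad(23,g)\sim(13,g)\sim(23,e).
\end{aligned}$$

Let $c=(ij,g)$ be an edge. By (11), two points of $\Omega_c$ that agree on $T_i$ or on $T_j$ are equal. The projection of $\Omega_c$ to $T_i\cup T_j$ is therefore the graph of a bijection $\varphi^{ij}_g:\mathbf V_i\to\mathbf V_j$.

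For a triangle $c$, every element of $\mathbf V_1$ extends to a point of $\Omega_c$. By (12), the projections of this point to the three pairs of blocks lie in the graphs belonging to the sides of $c$. Hence

$$\varphi^{12}_{g_{12}}\,\varphi^{23}_{g_{23}}=\varphi^{13}_{g_{13}}.$$

Identify $\mathbf V_1,\mathbf V_2,\mathbf V_3$ by means of $\varphi^{12}_e$ and $\varphi^{23}_e$. The triangles $(g,e,g)$ and $(e,g,g)$ then give $\varphi^{12}_g=\varphi^{13}_g=\varphi^{23}_g$. We have obtained a realization of the diagram in the permutation group of the finite set $\mathbf V_1$. By assumption, $\varphi^{12}_\omega=\varphi^{12}_e$.

So for each $y\in\Omega_{c_0}$ there is $y'\in\Omega_{c_1}$ that agrees with $y$ on $T_1\cup T_2$. Then $\Delta(y,y')\subseteq P_{c_0}\cup P_{c_1}$, and (11) gives $y=y'$. Consequently $\Delta(o,y)\subseteq C_{c_0}\cap C_{c_1}=T_1\cup T_2$, and (11) gives $y=o$.

Thus $\mathbf V_1$ has one element, and so $\mathbf V_i=\{o^{\downarrow T_i}\}$ for all $i$. A point of $\Omega_\tau$ can now differ from $o$ only within the rigid set $P_\tau$, so $\Omega_\tau=\{o\}$. As $o$ was arbitrary, $C_\tau$ is rigid.

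Finally, let $x,y\in\Omega$ with $\Delta(x,y)\subseteq C_\tau$. For each move $\gamma=(\tau,d)$, Lemma 3(c) and (9) give

$$\Delta(\bar x,\bar y)\subseteq C_\tau\cup P_d\cup\{q_\gamma\}.$$

Using two different sides $d$ of $\tau$, we get $\Delta(\bar x,\bar y)\subseteq C_\tau$, and hence $\bar x=\bar y$. Lemma 3(d) yields (10).

**Step C.** Assume case (b) of Lemma 4, and take $\mathbf X_v=\mathbf M$ for all $v\in N$. For $m\in\mathbf M$ define the following *generators*. Each is zero wherever no value is specified.

- For an edge $c=(ij,g)$, the vector $r_c(m)$ equals $m$ on $P_c\cup T_i$ and $m\rho(g)$ on $T_j$.
- For a triangle $c$, the vector $r_c(m)$ equals $m$ on $P_c\cup T_1$, $m\rho(g_{12})$ on $T_2$, and $m\rho(g_{13})$ on $T_3$.
- For a move $\gamma=(c,d)$, the vector $r_\gamma(m)$ equals $m$ at $q_\gamma$ and agrees with $r_d(m)$ on the rest of $D^1_\gamma$.

For $m\neq0$, the vector $r_c(m)$ is nonzero exactly on $C_c$, and $r_\gamma(m)$ is nonzero exactly on $D^1_\gamma$. Let $R$ consist of all sums

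$$x=\sum_cr_c(m_c)+\sum_\gamma r_\gamma(m_\gamma).$$

The coefficients can be read from $x$:

$$m_c=x_{k_c},\qquad m_\gamma=x_{q_\gamma}.\tag{13}$$

In particular, $R_{C_\tau}=r_\tau(\mathbf M)$. Under the uniform distribution on $R$, given $X_{N\setminus C_\tau}=0$, the variables $X_{p_\tau}$ and $X_{k_\tau}$ are equal and not constant. So (10) fails. It remains to prove that $R$ is clean.

*Condition (5) for pairs of type 1.* Let $\gamma=(c,d)$. There is an automorphism $\alpha$ of $\mathbf M$ such that $r_c(m)$ and $r_d(m\alpha)$ agree on $Z_\gamma$ for all $m$. For sides 12 and 13 it is the identity. For side 23 it is $\rho(g_{12})$ or its inverse, because $\rho$ is a realization. Put

$$a(m)=r_c(m)-r_d(m\alpha),\qquad b(m)=r_d(m)-r_\gamma(m).$$

Then $a(m)$ vanishes outside $D^3_\gamma$. For $m\neq0$, the vector $b(m)$ is nonzero exactly on $D^4_\gamma$.

If all coefficients of $x\in R$ other than $m_c,m_d,m_\gamma$ are zero, we can write

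$$x=r_\gamma(m')+a(m_c)+b(m'').\tag{14}$$

In this expression, $m'=0$ if $x$ vanishes at some index of $Z^1_\gamma$, and $m''=0$ if $x$ vanishes at some index of $Z^0_\gamma$.

By (13), every $x\in R$ that vanishes outside $D^1_\gamma\cup D^2_\gamma$ has the form (14). This proves (5) for $\{D^1_\gamma,D^2_\gamma\}$. If $x$ vanishes outside $D^3_\gamma\cup D^4_\gamma$, then $m'=0$. This proves (5) for $\{D^3_\gamma,D^4_\gamma\}$.

*Condition (5) for pairs of types 3 and 4.* In each case $R_{D\cup D'}=\{0\}$. For $T_1\cup T_2$ this follows from (13). A vector of $R_{T_i\cup P_c}$ equals some $r_c(m)$ and vanishes on a block of $C_c$, so it is zero. A vector of $R_{P_{c_0}\cup P_{c_1}}$ equals some $r_{c_0}(m)+r_{c_1}(m')$. Its values on $T_1$ and $T_2$ give $m+m'=0$ and $m+\zeta m'=0$, so it is zero as well.

*The remaining conditions.* By (9), the intersection of a required pair is empty, a singleton, or a set $Q_\delta$. So condition (6), and condition (5) for pairs of type 2, follow from the statement

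$$R_{E\cup F}=R_E\quad\text{whenever }E\in\mathcal S\text{ and }F\text{ is a singleton or a set }Q_\delta.\tag{15}$$

Note that such an $F$ meets at most one block. Let $x\in R_{E\cup F}$.

First we show that $m_\delta=0$ for every move $\delta$ with $q_\delta\notin E$. By (13) we may assume $q_\delta\in F$. Then $F$ is $\{q_\delta\}$ or $Q_\delta$, so it is disjoint from $Z_\delta$. We choose two indices $(i,\varepsilon),(i,\varepsilon')\in Z_\delta\setminus E$ such that $\varepsilon$ and $\varepsilon'$ differ only at $\delta$:

- If $E$ meets at most one block, we take them in a block of $Z_\delta$ disjoint from $E$.
- Otherwise $E$ is $D^1_\gamma$, $D^2_\gamma$ or $D^4_\gamma$, and $\gamma\ne\delta$ because $q_\gamma\in E$. The sets $Z_\gamma$ and $Z_\delta$ share a block. The set $E$ occupies one half of this block, determined by the value of $\varepsilon_\gamma$. We take both indices in the other half.

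The vector $x$ vanishes at both indices. Every generator other than $r_\delta$ has equal values at them, whereas $r_\delta(m_\delta)$ has different values unless $m_\delta=0$. Hence $m_\delta=0$.

Next we show that $m_d=0$ for every cell $d$ with $k_d\notin E$. By (13) we may assume $F=\{k_d\}$. We have

$$x_{p_d}=m_d+\sum_{\gamma\text{ ends in }d}m_\gamma.$$

If $E$ contains neither $p_d$ nor any $q_\gamma$ with $\gamma$ ending in $d$, this gives $m_d=0$. Otherwise, since $k_d\notin E$, the set $E$ is $\{p_d\}$, $\{q_\gamma\}$ or $D^1_\gamma$. In each case $E\subseteq D^1_\gamma$ for a move $\gamma$ ending in $d$. Then $x=r_d(m_d)+r_\gamma(m_\gamma)$ by (13). On $Z^0_\gamma$ this vector vanishes and agrees with $r_d(m_d)$. So again $m_d=0$.

Thus a coefficient of $x$ can be nonzero only if its index $k_c$ or $q_\gamma$ lies in $E$. We now go through the members of $\mathcal S$.

1. If $E$ is a subset of a block, then $x=0$.
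2. If $E$ is a set $P_c$ or a singleton outside the blocks, then $x$ is zero or a single generator. A nonzero generator has nonzero values in two blocks, whereas $E\cup F$ meets at most one. So $x=0$.
3. If $E=D^1_\gamma$, then $x=r_\gamma(m_\gamma)\in R_E$.
4. If $E$ is $D^2_\gamma$, $D^3_\gamma$ or $D^4_\gamma$, with $\gamma=(c,d)$, then $x$ has the form (14). One block of $Z_\gamma$ is disjoint from $F$. On its intersection with $Z^1_\gamma$ the vector $x$ vanishes, so $m'=0$. If $E=D^3_\gamma$, then $x$ vanishes on the whole of this block, so also $m''=0$. If $E=D^4_\gamma$, then $m_c=0$ because $k_c\notin E$. In all three cases $x\in R_E$.

This proves (15), and $R$ is clean.

**Step D.** Apply Lemma 2 to the pattern. In the resulting scheme take

$$u=p_\tau,\qquad v=k_\tau,\qquad L=N^+\setminus C_\tau=Y\cup(N\setminus C_\tau).$$

All these data are computable from $w$. The relation $X_u\perp\!\!\!\perp X_v|X_L$ says that (10) holds given each value of $X_Y$ of positive probability.

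If $w$ is trivial in every finite quotient of $\Gamma$, the relation holds for all order-free distributions, by Lemma 2(a) and Step B. Otherwise it fails for some order-free distribution, by Step C and Lemma 2(b). An algorithm as in Theorem 4 would thus contradict Slobodskoi's theorem.

For the last assertion, let $w$ be arbitrary and let $\kappa$ be strictly positive and order-free. Its conditional distributions given $X_Y$ are strictly positive and obey the pattern. For each of them $\bar\Omega$ is a single point, so Lemma 3(d) gives (10). By Theorem 3, no $L$-active chain leads from $u$ to $v$. □
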